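# Loss of Stability Margin in Dissipative Networks Assembled Through Scalar Ports: Static and Dynamic Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conservatism of modular design based on quadratic supply rates is quantified. The networks considered are nominally stable and consist of $N$ single-input single-output subsystems. They are assembled in pairs by linear time-invariant (LTI) controllers, with one input and one output retained at every step. If the controllers are static, supply rates propagated from step to step recover the exact stability margin for LTI subsystems to within a factor of $50$, for every $N$. The resulting guarantee also covers nonlinear and time-varying subsystems. If the controllers are dynamic, and supply rates may depend on frequency, the worst-case loss is of exact order $\sqrt h$, where $h$ is the Horton–Strahler number of the assembly tree. The loss is thus bounded when subsystems are added one at a time, and of order $\sqrt{\log N}$ in the worst case when networks of equal size are merged.

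## I. Introduction

Dissipativity [1] allows a large interconnection to be analyzed from coarse descriptions of its parts: stability follows if a weighted sum of their supply rates is negative under the interconnection constraints [2], [3]. Scattering transformations, familiar from teleoperation [4], turn this test into a design tool. Recently, Polushin [5] proposed a dynamic scattering controller which interconnects two dissipative networks so that the result again has a quadratic supply rate satisfying the liveness and realizability conditions. Any nonempty sets of inputs and outputs may be retained, and the construction can be repeated indefinitely. One motivation given in [5] is that, in an earlier version of the method, approximations accumulate until liveness is lost.

The controller in [5] is chosen to fit the supply rates at hand. This leaves open how much is given away by describing every intermediate network by one quadratic supply rate. If one input and one output are retained, a single step is analyzed without loss, by Doyle's theorem on three blocks [6]. The next step, however, sees only a sector that encloses the previous network.

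In this paper, the accumulation of this loss is determined, up to absolute constants, for nominally stable networks assembled through such scalar ports. The reference is the exact stability margin for LTI subsystems. The answer depends on whether the controllers have dynamics.

- For static controllers, the loss is at most $50$, regardless of the size of the network and the order of assembly (Theorem 1).
- For dynamic controllers and frequency-dependent supply rates, the loss is at most $50\sqrt h$, where $h\le\log_2N$ is the Horton–Strahler number of the assembly tree (Theorem 1).
- On every assembly tree, there are controllers of order at most four for which a loss proportional to $\sqrt h$ cannot be avoided (Theorem 2).

The loss is a ratio between the structured singular value and its diagonal scaling bound [6], [7]. The two are known to coincide for matrices of size at most three [6], for real matrices of size at most five [8], and for positive systems [9]. A related exact result holds for cyclic networks [10]. The cycle estimates of [11] bound the ratio when each subsystem has few neighbours. Treil [12] proved that for general complex matrices the ratio is unbounded. These results do not settle the present case, in which signs are arbitrary and every subsystem may be coupled to every other one.

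Rules for propagating gain and phase information through interconnections are given in [13], [14]. Supply rates on acyclic networks are studied in [15], and conservatism due to compressed subsystem descriptions in [16]. To the author's knowledge, the growth of the loss under repeated pairwise interconnection has not been studied. The proofs below combine Doyle's theorem with classical estimates for conformal maps [17], [18] and with Siegel's linearization theorem [19].

Section II collects background material, and Section III states the problem. The supply rates are designed in Section IV, and their properties are established in Section V. Section VI contains examples, including the proof of sharpness. Section VII concludes, and technical proofs are placed in the Appendix.

## II. Dissipative Systems and Structured Singular Values

**Definition 1.** A system with input $\chi$ and output $\zeta$ is *dissipative* with supply rate $s$ if each of its trajectories carries a storage function $\mathcal V\ge0$ such that
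$$\mathcal V(t_1)-\mathcal V(t_0)\le\int_{t_0}^{t_1}s(\chi,\zeta)\,dt,\qquad t_1\ge t_0\ge0.\qquad\square$$

All inputs and outputs below are scalar, and all supply rates are quadratic. In this case the *liveness* condition of [5] says that the matrix of $s$ has exactly one negative eigenvalue. The *realizability* condition says that the corresponding eigenvector does not lie on the input axis.

A scattering transformation brings any nonsingular live supply rate to the form $u^2-v^2$. To measure margins, the width of this sector is treated as a parameter $r>0$:
$$s_i=r^2|u_i|^2-|v_i|^2. \tag{1}$$

For a square complex matrix $M$, let
$$\mu(M):=\Big(\inf\{\|\Delta\|:\ \Delta\text{ complex diagonal},\ \det(I-M\Delta)=0\}\Big)^{-1},\qquad \bar\mu(M):=\inf_D\|DMD^{-1}\|,$$
where $D$ ranges over positive diagonal matrices. Always $\mu\le\bar\mu$. Doyle's theorem [6], [7] states that
$$\mu(M)=\bar\mu(M)\quad\text{for every }M\in\mathbb C^{3\times3}. \tag{2}$$

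The Laplace variable is denoted by $z$, the imaginary unit by $j$, and the open unit disc by $\mathbb D$.

## III. Problem Statement and Assumptions

The order in which subsystems $\Sigma_1,\dots,\Sigma_N$, $N\ge2$, are assembled is described by a rooted binary tree with the subsystems at its leaves. Every node $I$ represents a subnetwork and has a *port* $w_I=(\chi_I,\zeta_I)$, consisting of one input and one output. The port of leaf $i$ is $(u_i,v_i)$.

When a single internal node is discussed, it is labelled $0$ and its children are labelled $1$ and $2$. The controller at this node imposes three linear equations,
$$H_I(z)\begin{bmatrix}w_1^T&w_2^T&w_0^T\end{bmatrix}^T=0, \tag{3}$$
where $H_I$ is a $3\times6$ matrix of stable proper real rational functions. The controller is *static* if $H_I$ is constant. At the root, the input is set to zero.

Scattering transformations of the ports can be absorbed into (3). In particular, (3) covers the interconnection of [5] when it is applied to two networks with scalar ports and one input and one output are retained.

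**Assumption 1.** Each $\Sigma_i$ is dissipative with supply rate (1). $\square$

**Assumption 2.** The nominal network is stable. Specifically, the $4N-2$ equations in $4N-2$ port variables formed by (3), the root condition, and $v_1=\dots=v_N=0$ are nonsingular for $\operatorname{Re}z\ge0$ and for $z=\infty$. $\square$

Under Assumption 2, all port variables are determined by $v$. In particular, $u=M(z)v$ for a stable proper $N\times N$ matrix $M$.

**Definition 2.** A *modular certificate of level $r$* at frequency $\omega$ is a family of Hermitian forms $s_I(w_I)$ with the following properties.

i) At the leaves, the forms are given by (1).

ii) At every internal node there are $\theta_1,\theta_2>0$ such that
$$\theta_1s_1(w_1)+\theta_2s_2(w_2)<s_0(w_0) \tag{4}$$
for all nonzero solutions of (3) at $z=j\omega$.

iii) At the root, the form is nonpositive when the input is zero. $\square$

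Adding the inequalities (4) along the tree gives positive weights $\Theta_i$ such that
$$\sum_{i=1}^N\Theta_i\big(r^2|u_i|^2-|v_i|^2\big)<0\qquad\text{for }u=M(j\omega)v,\ v\neq0. \tag{5}$$
Such weights exist if and only if $r\bar\mu(M(j\omega))<1$. Define
$$r_{\rm ex}:=\Big(\sup_\omega\mu(M(j\omega))\Big)^{-1},\qquad r_{\rm sr}:=\Big(\sup_\omega\bar\mu(M(j\omega))\Big)^{-1}.$$

The number $r_{\rm ex}$ is the *exact margin*. The network is stable for all stable LTI subsystems $v_i=\Delta_i(z)u_i$ with $\|\Delta_i\|_\infty<r$ if and only if $r\le r_{\rm ex}$ [20, Chapter 11]. The number $r_{\rm sr}\le r_{\rm ex}$ is the *supply rate margin*. The test (5) cannot go beyond it, even if the weights are chosen centrally and separately at each frequency.

**Problem:** For a given assembly tree, determine how large $r_{\rm ex}/r_{\rm sr}$ can be. Also, design modular certificates with live and realizable supply rates whose loss is of no larger order. $\square$

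The answer involves the *Horton–Strahler number* $h_I$. It is zero at the leaves. At an internal node, $h_0=\max\{h_1,h_2\}$ if $h_1\ne h_2$, and $h_0=h_1+1$ otherwise. Its value at the root is denoted by $h$. By induction, $1\le h\le\log_2N$.

## IV. Design of Supply Rates

In this section a frequency is fixed, $M:=M(j\omega)$, and it is assumed that $\mu(M)<1$. The *static case* means that all controllers are static.

### A. Choice of Port Variables

The first step matches each port to the nominal network on both sides of it.

**Lemma 1.** After an invertible linear change of the two variables at each port, every controller has the form
$$\begin{bmatrix}\chi_1\\ \chi_2\\ \zeta_0\end{bmatrix}=\begin{bmatrix}0&J_{12}&J_{13}\\ J_{21}&0&J_{23}\\ J_{31}&J_{32}&0\end{bmatrix}\begin{bmatrix}\zeta_1\\ \zeta_2\\ \chi_0\end{bmatrix}. \tag{6}$$
A port value extends to a solution of the nominal equations outside subnetwork $I$ if and only if $\chi_I=0$. At the leaves, $\chi_i=u_i-M_{ii}v_i$ and $\zeta_i=v_i$. In the static case the changes of variables are real. $\square$

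Lemma 1 is proved in Appendix A. These *matched* variables are used from now on.

If $\zeta_1=x\chi_1$ and $\zeta_2=y\chi_2$, then (6) gives $\zeta_0=F(x,y)\chi_0$ whenever $\sigma xy\ne1$, where
$$F(x,y)=\frac{ax+by+\kappa xy}{1-\sigma xy}, \tag{7}$$
$$a=J_{31}J_{13},\qquad b=J_{32}J_{23},\qquad\sigma=J_{12}J_{21},\qquad\kappa=J_{31}J_{12}J_{23}+J_{32}J_{21}J_{13}.$$
The difference between static and dynamic controllers will come from the identity
$$\kappa^2-4ab\sigma=(J_{31}J_{12}J_{23}-J_{32}J_{21}J_{13})^2, \tag{8}$$
whose right-hand side is nonnegative in the static case.

### B. Design of Supply Rates: Technical Results

The next result encloses the possible responses of each subnetwork in a simply connected domain.

**Lemma 2.** There are bounded simply connected domains $\Omega_I\ni0$ with the following properties.

i) At the leaves, $\Omega_i=\{\lambda/(1-M_{ii}\lambda):\lambda\in\mathbb D\}$.

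ii) At every internal node, $1-\sigma xy\ne0$ on $\overline\Omega_1\times\overline\Omega_2$, and $F(\overline\Omega_1\times\overline\Omega_2)\subset\Omega_0$. Here the bar denotes closure.

iii) In the static case, every $\Omega_I$ is symmetric about the real axis. $\square$

The proof is given in Appendix B. Let $\phi_I:\mathbb D\to\Omega_I$ be the Riemann map, written as
$$\phi_I(\lambda)=R_I\big(\lambda+\alpha_I\lambda^2+(\alpha_I^2+\tau_I)\lambda^3+\cdots\big),\qquad R_I>0. \tag{9}$$
Bieberbach's inequality, the area theorem, and Koebe's theorem [17, Chapter 2] give, respectively,
$$|\alpha_I|\le2,\qquad|\tau_I|\le1,\qquad\Omega_I\supset\tfrac14R_I\mathbb D. \tag{10}$$
In the static case, $\alpha_I$ and $\tau_I$ are real. At the leaves, $R_i=1$, $\alpha_i=M_{ii}$, and $\tau_i=0$.

The supply rates will have the form
$$s_I=\epsilon_I^2\,|R_I\chi_I+\alpha_I\zeta_I|^2-|\zeta_I|^2. \tag{11}$$
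At a leaf, this is (1) if $\epsilon_i=r$. It remains to choose the radii $\epsilon_I$.

Consider one internal node. Multiplying each $\chi_n$, $n=0,1,2$, by a constant of modulus $R_n$, one can arrange that
$$R_0=R_1=R_2=1,\qquad a\ge0,\qquad b\ge0.$$
This leaves the supply rates (11) unchanged. In the static case the constants are $\pm R_n$, so the data remain real and the numbers $\tau_n$ are also unchanged.

Put $\delta:=1-a-b$ and $m_n(\lambda):=\lambda/(1-\alpha_n\lambda)$. In the scattering variables $(\chi_n+\alpha_n\zeta_n,\ \zeta_n)$, the map (7) becomes
$$g(x,y):=m_0^{-1}\big(F(m_1(x),m_2(y))\big)=\frac{ax+by+kxy}{1+px+qy+\nu xy}, \tag{12}$$
where
$$k=\kappa-a\alpha_2-b\alpha_1,\quad p=a\alpha_0-\alpha_1,\quad q=b\alpha_0-\alpha_2,\quad\nu=\alpha_1\alpha_2-\sigma+\alpha_0k. \tag{13}$$
Finally, let $\gamma:=(a+b)\nu$.

**Lemma 3.** One has $\delta>0$, and the following statements hold.

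i) Let $0<\epsilon_1,\epsilon_2\le E\le1/20$. For $|x|\le\epsilon_1$ and $|y|\le\epsilon_2$, the denominator in (12) is nonzero and
$$|g(x,y)|\le a\epsilon_1+b\epsilon_2+\mathcal E,\qquad\mathcal E:=8\delta E^2+4ab(\epsilon_1-\epsilon_2)^2+2|\gamma|E^3.$$

ii) $|\gamma|\le14\min\{a,b\}+24\delta$.

iii) In the static case, $|\gamma|\le a\tau_1+b\tau_2-\tau_0+93\delta$. $\square$

The proof is given in Appendix C. The term in $\mathcal E$ that can accumulate is $2|\gamma|E^3$. It is cubic in the radius, so about $E^{-2}$ steps are needed to double the radius; this is the origin of the square root in Theorem 1. Part iii) shows that, for static controllers, this error forces a decrease of $\tau$, up to terms proportional to $\delta$. By (10), $\tau$ cannot decrease indefinitely.

**Lemma 4.** Let $\epsilon_1,\epsilon_2\le1/20$, and suppose that $|g(x,y)|<\epsilon_0$ for $|x|\le\epsilon_1$, $|y|\le\epsilon_2$. Then the supply rates (11) satisfy (4) for some $\theta_1,\theta_2>0$.

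**Proof:** Put $\mathbf u_n:=\chi_n+\alpha_n\zeta_n$. Since $\zeta_0$ does not depend on $\chi_0$ in (6), the controller can be written as
$$(\mathbf u_1,\mathbf u_2,\zeta_0)^T=\tilde J\,(\zeta_1,\zeta_2,\mathbf u_0)^T.$$
Suppose that $\zeta_1=x\mathbf u_1$, $\zeta_2=y\mathbf u_2$, and $\mathbf u_0=t\zeta_0$, with $|x|\le\epsilon_1$, $|y|\le\epsilon_2$, $|t|\le1/\epsilon_0$. Then $\zeta_1=m_1(x)\chi_1$ and $\zeta_2=m_2(y)\chi_2$. Both $m_1(x)$ and $m_2(y)$ have modulus less than $1/4$, so $\sigma m_1(x)m_2(y)\neq1$ by (10) and Lemma 2.

It follows that $\zeta_0=g(x,y)\mathbf u_0$. Since $|tg|<1$, one has $\mathbf u_0=\zeta_0=0$. Hence $\chi_0=0$, and then $\zeta_1=\zeta_2=0$. This shows that
$$\mu\big(\operatorname{diag}\{\epsilon_1,\epsilon_2,\epsilon_0^{-1}\}\,\tilde J\big)<1.$$
By (2), there are positive $\theta_1,\theta_2,\theta_3$ such that
$$\theta_1s_1+\theta_2s_2+\theta_3\big(\epsilon_0^{-2}|\zeta_0|^2-|\mathbf u_0|^2\big)<0$$
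on all nonzero solutions. Normalizing $\theta_3=\epsilon_0^2$ gives (4). $\square$

### C. Design of Supply Rates: Procedure

Let $L:=50$ in the static case, and $L:=50\sqrt h$ otherwise.

**Procedure 1.**

**Given:** a frequency $\omega$ and a level $0<r<r_{\rm ex}/L$.

1. Multiply every $u_i$ by $Lr$. After this normalization, $\mu(M)<1$ and $r=1/L$.
2. Pass to the matched variables of Lemma 1.
3. Take the domains of Lemma 2 and the coefficients $R_I,\alpha_I,\tau_I$ in (9).
4. In the static case, set
$$\epsilon_I:=r+3r^3B(\tau_I),\qquad B(\tau):=-3\tau-\tau^2. \tag{14}$$
Otherwise, set
$$\epsilon_I:=r\,(1+h_I/h). \tag{15}$$
5. Define $s_I$ by (11).

**End of Procedure 1**

**Remark 1.** The purpose of Procedure 1 is to show that good supply rates exist. Once this is known, weights in (5) can be computed from a linear matrix inequality, without any conformal mapping. $\square$

## V. Dissipativity Properties of the Network

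**Theorem 1.** Consider a network of Section III that satisfies Assumption 2, and let $0<r<r_{\rm ex}/L$. At every frequency, Procedure 1 yields a modular certificate of level $r$ whose supply rates are live and, in the matched variables, realizable. In the static case the supply rates are real and independent of frequency. Consequently,
$$r_{\rm sr}\le r_{\rm ex}\le50\,r_{\rm sr}\qquad\text{for static controllers},$$
$$r_{\rm sr}\le r_{\rm ex}\le50\sqrt h\;r_{\rm sr}\qquad\text{for dynamic controllers}.$$

**Proof:** Both (14) and (15) give $\epsilon_i=r$ at the leaves and $0<\epsilon_I\le2r\le1/25$ at all nodes. The form (11) is a difference of the squared moduli of two independent linear forms, so it is live. It is positive on the input axis, so it is realizable. Also,
$$s_I(0,\zeta)=(\epsilon_I^2|\alpha_I|^2-1)|\zeta|^2\le0,$$
which gives the condition at the root. By Lemmas 3 and 4, it remains to show that at every internal node
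$$\mathcal E<\epsilon_0-a\epsilon_1-b\epsilon_2. \tag{16}$$

*Dynamic controllers.* Here $r=1/(50\sqrt h)$. Take $E=2r$, and put $c:=\min\{a,b\}$ and $t:=2\epsilon_0-\epsilon_1-\epsilon_2$. The definition of $h_I$ gives
$$\epsilon_0\ge\max\{\epsilon_1,\epsilon_2\},\qquad t\ge r/h,\qquad|\epsilon_1-\epsilon_2|\le\min\{t,r\}.$$
Therefore
$$\epsilon_0-a\epsilon_1-b\epsilon_2=\delta\epsilon_0+a(\epsilon_0-\epsilon_1)+b(\epsilon_0-\epsilon_2)\ge\delta r+ct.$$
On the other hand, Lemma 3 ii) and $ab\le c$ give
$$\mathcal E\le32\delta r^2+4crt+16r^3(14c+24\delta)\le(32r+384r^2)\,\delta r+(4r+224r^2h)\,ct.$$
The two coefficients in parentheses on the right are at most $0.8$ and $0.2$. Since $\delta>0$, (16) follows.

*Static controllers.* Here $r=1/50$. As $-4\le B\le2$ on $[-1,1]$, one can take $E=1.01r$. Put $\bar\tau:=a\tau_1+b\tau_2\in[-1,1]$. Since $a+b\le1$,
$$B(\bar\tau)-aB(\tau_1)-bB(\tau_2)=a\tau_1^2+b\tau_2^2-\bar\tau^2\ge ab(\tau_1-\tau_2)^2.$$
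Moreover, $1\le3+\tau_0+\bar\tau\le5$, so Lemma 3 iii) gives
$$B(\tau_0)-B(\bar\tau)=(3+\tau_0+\bar\tau)(\bar\tau-\tau_0)\ge|\gamma|-465\delta.$$
Combining these inequalities with (14),
$$\epsilon_0-a\epsilon_1-b\epsilon_2\ge(1-1395r^2)\,\delta r+3r^3ab(\tau_1-\tau_2)^2+3r^3|\gamma|.$$
Since $|B'|\le5$ on $[-1,1]$, one has $|\epsilon_1-\epsilon_2|\le15r^3|\tau_1-\tau_2|$. Hence
$$\mathcal E\le9r\cdot\delta r+900r^6ab(\tau_1-\tau_2)^2+3r^3|\gamma|.$$
Now $9r+1395r^2=0.738<1$ and $900r^3<3$. Since $\delta>0$, (16) follows. $\square$

In the static case, the guarantee extends from LTI subsystems to all dissipative ones.

**Corollary 1.** Suppose that the controllers are static, Assumptions 1 and 2 hold, and $r<r_{\rm ex}/50$. The subsystems may be nonlinear and time-varying. Then every subnetwork is dissipative with the live and realizable supply rate (11). If an exogenous signal $d$ is added to the equations (3) and to the root condition, there are constants $\Upsilon,\beta_0$ such that every trajectory satisfies
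$$\int_{t_0}^{t_1}\sum_I|w_I|^2\,dt\le\Upsilon\int_{t_0}^{t_1}|d|^2\,dt+\beta_0\sum_i\mathcal V_i(t_0).$$

**Proof:** For static controllers, (4) applies at each instant of time. The first claim follows by induction, with storage function $\theta_1\mathcal V_1+\theta_2\mathcal V_2$ at each node.

For the second claim, all port variables are linear functions of $(v,d)$. By (5), the form $\sum_i\Theta_is_i$ is negative definite in $v$ when $d=0$. Young's inequality therefore bounds it by $-c_1\sum_I|w_I|^2+c_2|d|^2$ with $c_1>0$. Integration and $\mathcal V_i(t_1)\ge0$ complete the proof. $\square$

**Corollary 2.** Under Assumption 2, if the subsystems are attached one at a time, then $r_{\rm ex}\le50\,r_{\rm sr}$ for dynamic controllers as well.

**Proof:** Such a tree has $h=1$. $\square$

## VI. Examples

### A. Dynamic Controllers: The Loss Is Unavoidable

**Theorem 2.** There is an absolute constant $c_*>0$ with the following property. For every assembly tree, there are stable controllers (3) of order at most four such that Assumption 2 holds and
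$$r_{\rm ex}\ge c_*,\qquad r_{\rm sr}\le2/\sqrt h.$$
Thus, for every tree, the worst-case ratio $r_{\rm ex}/r_{\rm sr}$ lies between $c_*\sqrt h/2$ and $50\sqrt h$.

**Proof:** Consider first the complete tree with $N=2^h$ leaves, and take $(\chi_i,\zeta_i)=(u_i,v_i)$. For $l=0,\dots,h-1$, join subnetworks of size $2^l$ by the negative feedback interconnection
$$\chi_1=\chi_0+\mathcal K_l\zeta_2,\qquad\chi_2=\chi_0-\mathcal K_l\zeta_1,\qquad\zeta_0=\tfrac12(\zeta_1+\zeta_2). \tag{17}$$
Each $\zeta_I$ is the average of the $v_i$ in subnetwork $I$. The inputs are then determined from the root downwards, so Assumption 2 holds for any stable $\mathcal K_l$.

One has $M=\sum_l\mathcal K_lA_l$, where $A_l$ is real and skew-symmetric, with entries $\pm2^{-l}$ between sibling subnetworks of size $2^l$ and zeros elsewhere. Let $\mathbf 1$ be the vector of ones. The vector $A_l\mathbf 1$ equals $1$ on the first sibling and $-1$ on the second in each such pair. The vectors $A_l\mathbf 1$ are therefore mutually orthogonal.

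Let $\varphi:=\pi(\sqrt5-1)$ and $M_*:=\sum_le^{jl\varphi}A_l$. Then $\|M_*\mathbf 1\|=\sqrt h\,\|\mathbf 1\|$, so $\|M_*\|\ge\sqrt h$.

*Step 1: the exact margin for $\mathcal K_l=e^{jl\varphi}$.* The map (7) is
$$F(x,y)=\frac{(x+y)/2}{1+e^{2jl\varphi}xy}.$$
For small $\xi_1,\xi_2$, substitute $e^{jl\varphi}x=\tanh\xi_1$ and $e^{jl\varphi}y=\tanh\xi_2$. The addition formula for $\tanh$ gives
$$e^{j(l+1)\varphi}F(x,y)=\tanh\Phi\Big(\frac{\xi_1+\xi_2}2\Big),\qquad\Phi(\xi):=\operatorname{artanh}\Big(\frac{e^{j\varphi}}2\tanh2\xi\Big). \tag{18}$$

The function $\Phi$ is holomorphic near zero, $\Phi(0)=0$, $\Phi'(0)=e^{j\varphi}$, and $\varphi/2\pi$ is Diophantine. By Siegel's theorem [19], there is a holomorphic $\Psi(\lambda)=\lambda+O(\lambda^2)$ such that $\Phi(\Psi(\lambda))=\Psi(e^{j\varphi}\lambda)$ near zero.

For small $\rho>0$, the set $U:=\Psi(\rho\mathbb D)$ is invariant under $\Phi$, and $|\tanh\xi|<1$ on $U$. It is also convex, because $\operatorname{Re}(1+\lambda\Psi''/\Psi')>0$ near zero. Choose $c_*>0$ such that $c_*\overline{\mathbb D}\subset\tanh U$. This constant does not depend on $h$.

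Let $v_i=\Delta_iu_i$ with $|\Delta_i|\le c_*$. By (18) and induction, every subnetwork of size $2^l$ satisfies $\zeta_I=T_I\chi_I$ with $e^{jl\varphi}T_I\in\tanh U$, and no denominator vanishes. Zero input at the root then forces all signals to vanish. Hence
$$\det(I-M_*\Delta)\ne0\qquad\text{for all diagonal }\Delta\text{ with }\|\Delta\|\le c_*. \tag{19}$$

*Step 2: realization by stable filters.* For $\eta>0$, take the real second-order filters
$$\mathcal K_l(z):=\frac{\eta\,e^{jl\varphi}}{z+\eta-j}+\frac{\eta\,e^{-jl\varphi}}{z+\eta+j}.$$
Put $\beta(\omega):=\eta/(\eta+j(\omega-1))$, so that $|\beta|\le1$ and $\beta(1)=1$. For $z=j\omega$ with $\omega\ge0$, the second term has modulus at most $\eta$. Thus $M(j\omega)-\beta(\omega)M_*\to0$ as $\eta\to0$, uniformly in $\omega\ge0$.

By (19) and compactness, for small $\eta$ one has $\det(I-M(j\omega)\Delta)\neq0$ for all $\omega\ge0$ and $\|\Delta\|\le c_*$. Negative frequencies follow by conjugation, so $r_{\rm ex}\ge c_*$. For small $\eta$ one also has $\|M(j)\|\ge\sqrt h/2$.

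*Step 3: the supply rate margin.* The matrix $M=M(j)$ is skew-symmetric. For positive diagonal $D$, the matrix $DM^*D^{-1}$ is therefore the entrywise conjugate of $-DMD^{-1}$. Since $\|M\|^2$ is the spectral radius of $DM^*MD^{-1}$,
$$\|M\|^2\le\|DM^*D^{-1}\|\,\|DMD^{-1}\|=\|DMD^{-1}\|^2.$$
Hence $\bar\mu(M(j))\ge\sqrt h/2$, and $r_{\rm sr}\le2/\sqrt h$.

*Step 4: arbitrary trees.* A node with Horton–Strahler number $l+1$ has a descendant, possibly itself, both of whose children have number $l$. The tree therefore contains a subdivision of the complete tree of height $h$ that ends at leaves.

Use (17) at its branching nodes. Along its subdivided edges, and on the path to the root, pass the port of the relevant child through unchanged and give the other child zero input. At all remaining nodes, use (6) with the zero matrix. This only adds zero rows and columns to $M$, which changes neither margin. $\square$

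**Remark 2.** The controllers (17) belong to the general class (3). They are not claimed to arise from the particular design formulas of [5]. $\square$

### B. Static Controllers: Gain Bounds Are Not Enough

The cross terms $\alpha_I$ in (11) cannot be dropped. On the complete tree, replace (17) by
$$\chi_1=\chi_0+(-1)^l\zeta_2,\qquad\chi_2=\chi_0+(-1)^l\zeta_1,\qquad\zeta_0=\tfrac12(\zeta_1+\zeta_2).$$
Then $M=\sum_l(-1)^l(2\Pi_{l+1}-\Pi_l)$, where $\Pi_l$ averages over subnetworks of size $2^l$. An alternating sum of nested orthogonal projections has norm at most one. Thus $\|M\|\le3$ and $r_{\rm sr}\ge1/3$.

Suppose a modular certificate has the form $s_I=\Gamma_I^2|\chi_I|^2-|\zeta_I|^2$ with $\Gamma_I>0$. At a node, put $\Gamma:=\min\{\Gamma_1,\Gamma_2\}$, and evaluate (4) on
$$\chi_1=\chi_2=1,\qquad\zeta_0=\zeta_1=\zeta_2=(-1)^lt,\qquad\chi_0=1-t,\qquad0\le t\le\Gamma.$$
This gives $\Gamma_0|1-t|>t$ for all such $t$. Hence $\Gamma<1$ and $1/\Gamma_0<1/\Gamma-1$. After $h$ levels, $r<1/h$. Gain bounds therefore lose at least a factor $(\log_2N)/3$ on this network, whereas Procedure 1 loses at most $50$.

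### C. Static Controllers: The Constant Exceeds One

Real matrices of size six with $\mu<\bar\mu$ are known to exist [8]. They also occur in the present class. Form three blocks, each consisting of two subsystems joined by (17) with $\mathcal K_0=1$. Connect the blocks in a ring with link gains $3/2$.

For $|\Delta_i|\le1/2$, the response of a block has modulus at most $2/3$. Equality holds only when its two subsystems both equal $j/2$ or both equal $-j/2$, and the response is then $\pm2j/3$. The loop gain thus either has modulus less than one or equals $\pm j$. Hence $r_{\rm ex}>1/2$.

Now let $e_1,e_2,e_3$ be an orthonormal basis of $\mathbb R^3$, with $e_4:=e_1$. In block $n$, take the complex solution with input $1$ and $\Delta_i=j/2$, and identify $1,j$ with $e_n,e_{n+1}$. Together these form a nonzero $\mathbb R^3$-valued solution of $u=Mv$ with $|v_i|=|u_i|/2$. If (5) held with $r=1/2$, summing it over the three coordinates would give $0<0$. Therefore $r_{\rm sr}\le1/2<r_{\rm ex}$.

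## VII. Conclusions

For nominally stable networks assembled in pairs through scalar ports, the worst-case cost of describing every subnetwork by one quadratic supply rate has been determined up to absolute constants. With static controllers, the cost does not grow with the network, and stability for all LTI subsystems of a given gain yields a finite-gain estimate for all dissipative subsystems whose gain is more than fifty times smaller. With dynamic controllers and frequency-dependent supply rates, the cost grows as the square root of the Horton–Strahler number, so it depends on the order of assembly.

The constant $50$ has not been optimized. The proofs rely on the Riemann mapping theorem and do not cover ports with several inputs or outputs, for which the question remains open.

## Appendix: Proofs

### A. Proof of Lemma 1

Fix a node $I$. Split the nominal equations into those inside subnetwork $I$, including its own controller, and those outside it. The two groups share only the variables $w_I$. Each group has one more variable than it has equations, and its equations are independent by Assumption 2. Each therefore has a one-dimensional solution space.

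A nonzero solution of either group has $w_I\ne0$, since otherwise it would extend by zero to a nonzero solution of the whole system. Each group thus defines a line in the plane of $w_I$. The two lines are distinct, since otherwise two nonzero solutions could be joined.

Choose coordinates in which the inner line is $\{\zeta_I=0\}$ and the outer line is $\{\chi_I=0\}$. At a leaf these lines are $v_i=0$ and $u_i=M_{ii}v_i$, so the stated coordinates are admissible. In the static case all the lines are real.

The solutions of one controller form a three-dimensional space. A solution with $\zeta_1=\zeta_2=\chi_0=0$ extends across all three ports to a nominal solution, so it is zero. Hence $(\zeta_1,\zeta_2,\chi_0)$ parametrizes this space.

A solution with $\zeta_1=\zeta_2=0$ extends to an inner solution for node $0$, so $\zeta_0=0$. A solution with $\zeta_2=\chi_0=0$ extends to an outer solution for node $1$, so $\chi_1=0$. The same holds with $1$ and $2$ interchanged. This gives the zero diagonal in (6). $\square$

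### B. Proof of Lemma 2

Let $v_i=\Delta_iu_i$ with $|\Delta_i|\le1$. Define $T_i:=\Delta_i/(1-M_{ii}\Delta_i)$ at the leaves, and $T_0:=F(T_1,T_2)$ at internal nodes. No denominator vanishes. At a leaf this follows from $|M_{ii}|\le\mu(M)<1$.

At an internal node, argue by induction. If $\sigma T_1T_2=1$, the subnetwork has a nonzero solution with $\chi_0=0$. By Lemma 1, this solution extends to the whole network with $\Delta_i=0$ outside the subnetwork. It has $v\ne0$ by Assumption 2, which contradicts $\mu(M)<1$.

The set $\mathcal S_I$ of all values of $T_I$ is compact, connected, and contains zero. Moreover, $\mathcal S_0=F(\mathcal S_1\times\mathcal S_2)$. Let $\hat{\mathcal S}_I$ be its polynomial hull, that is, its union with the bounded components of its complement.

If $\sigma\neq0$, the set $\{1/(\sigma y):y\in\mathcal S_2\}$ is connected in the Riemann sphere, contains $\infty$, and avoids $\mathcal S_1$. It therefore avoids $\hat{\mathcal S}_1$. Repeating the argument in the other variable shows that $1-\sigma xy\ne0$ on $\hat{\mathcal S}_1\times\hat{\mathcal S}_2$.

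For every polynomial $P$, the maximum principle in each variable gives
$$\max_{\hat{\mathcal S}_1\times\hat{\mathcal S}_2}|P\circ F|\le\max_{\mathcal S_0}|P|.$$
Hence $F(\hat{\mathcal S}_1\times\hat{\mathcal S}_2)\subset\hat{\mathcal S}_0$.

Each $\hat{\mathcal S}_I$ is connected and has connected complement. It therefore has arbitrarily small simply connected neighbourhoods, obtained by filling the holes of its $\varepsilon$-neighbourhoods. In the static case these are symmetric about the real axis.

Choose such neighbourhoods $\Omega_I$ from the root downwards, each small enough for ii) to hold; this is possible by compactness. At a leaf, use the disc in i), whose closure is $\hat{\mathcal S}_i$. $\square$

### C. Proof of Lemma 3

*Step 1: a bounded holomorphic function.* By Lemma 2,
$$f(x,y):=\phi_0^{-1}\big(F(\phi_1(x),\phi_2(y))\big)$$
is holomorphic on $\mathbb D^2$, with $f(0,0)=0$ and $\sup|f|<1$. Let $f_n$ be its homogeneous part of degree $n$. Then $f_1=ax+by$, and the Schwarz lemma on the diagonal gives $a+b<1$. Thus $\delta>0$.

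F. Wiener's inequality [18] states that, if $|\sum_{n\ge0}b_n\lambda^n|\le1$ on $\mathbb D$, then $|b_n|\le1-|b_0|^2$ for $n\ge1$. Applied to $f(\lambda x,\lambda y)/\lambda$, it gives
$$|f_2|,\ |f_3|\le1-|f_1|^2\qquad\text{for }|x|,|y|\le1. \tag{20}$$

By (9), $\psi_n:=m_n^{-1}\circ\phi_n$ satisfies $\psi_n(\lambda)=\lambda+\tau_n\lambda^3+O(\lambda^4)$. Near the origin,
$$\psi_0(f(x,y))=g(\psi_1(x),\psi_2(y)).$$
So $f$ and $g$ agree through degree two. With $\ell:=px+qy$, formula (12) yields
$$f_2=kxy-\ell f_1,\qquad g=f_1+\frac{f_2-\nu xyf_1}{1+\ell+\nu xy}. \tag{21}$$
Comparing terms of degree three gives
$$\nu xyf_1=a\tau_1x^3+b\tau_2y^3-\tau_0f_1^3-f_3-\ell f_2. \tag{22}$$

*Step 2: bounds on the coefficients.* By (10) and (13), $|p|\le2+2a$ and $|q|\le2+2b$, so $|p|+|q|\le6$. The coefficient $k-aq-bp$ of $xy$ in $f$ has modulus at most one. Hence
$$|k|\le1+2(a+b)+4ab\le4.$$
Since $1-\sigma xy\neq0$ for $|x|,|y|<1/4$, one has $|\sigma|\le16$, and therefore $|\nu|\le28$. It follows that
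$$|1+\ell+\nu xy|\ge1-\tfrac6{20}-\tfrac{28}{400}>\tfrac12\qquad\text{for }|x|,|y|\le\tfrac1{20}. \tag{23}$$

*Step 3: the quadratic part.* Put
$$d_\pm:=\sqrt{1-(a\pm b)^2},\qquad c_0:=\tfrac12(d_-+d_+),\qquad c_1:=\tfrac12(d_--d_+),$$
$$X:=c_0x-c_1y,\qquad Y:=c_0y-c_1x.$$
Then $c_0c_1=ab$, $c_0^2+c_1^2=1-a^2-b^2$, and $c_0^2-c_1^2=d_+d_->0$. Consequently $|X|=|Y|$ if and only if $|x|=|y|$. Also, $|X|^2=1-|f_1|^2$ when $|x|=|y|=1$.

Write $f_2=Q_0X^2+Q_1XY+Q_2Y^2$. By (20) and homogeneity, this polynomial has modulus at most one when $|X|=|Y|=1$. The maximum principle and Parseval's identity give
$$|f_2|\le\max\{|X|,|Y|\}^2,\qquad|Q_0|^2+|Q_1|^2+|Q_2|^2\le1.$$
Now $X=d_+x+c_1(x-y)$ and $Y=d_+y-c_1(x-y)$, where $d_+^2\le2\delta$ and $c_1^2\le ab$. Hence
$$|f_2(x,y)|\le4\delta\max\{|x|,|y|\}^2+2ab|x-y|^2. \tag{24}$$
The discriminant of $f_2$ as a quadratic form in $(x,y)$ equals $(d_+d_-)^2(Q_1^2-4Q_0Q_2)$. Since $|Q_1^2-4Q_0Q_2|\le2$ and $d_-^2=d_+^2+4ab$,
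$$|\operatorname{disc}f_2|\le4\delta\,(2\delta+4ab). \tag{25}$$

*Step 4: proof of i).* By (23) and the maximum principle, it suffices to consider $|x|=\epsilon_1$, $|y|=\epsilon_2$. Put $\bar\epsilon:=a\epsilon_1+b\epsilon_2$, so that $|f_1|\le\bar\epsilon\le(a+b)E$. Direct expansion gives
$$ab|x-y|^2=ab(\epsilon_1-\epsilon_2)^2+\bar\epsilon^2-|f_1|^2.$$
By (21), (23), and (24),
$$|g|\le|f_1|+2|f_2|+2|\gamma|E^3\le|f_1|+4(\bar\epsilon^2-|f_1|^2)+\mathcal E.$$
Since $4(\bar\epsilon+|f_1|)\le8E\le1$, the right-hand side is at most $\bar\epsilon+\mathcal E$.

*Step 5: proof of ii).* Evaluate (22) at $(1,1)$, where $|f_2|,|f_3|\le2\delta$ and $|\ell|\le6$:
$$\big|\gamma-a\tau_1-b\tau_2+\tau_0(a+b)^3\big|\le14\delta. \tag{26}$$
Evaluate (22) at $(1,0)$, where $|\ell|\le4$:
$$|a\tau_1-\tau_0a^3|\le5(1-a^2)\le10(b+\delta).$$
Since $(a+b)^3-a^3\le3b$, these two inequalities give
$$|\gamma|\le14\delta+10(b+\delta)+b+3b=14b+24\delta.$$
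The same argument applies with the children interchanged.

*Step 6: proof of iii).* All quantities are now real. The claim is first that $\gamma\ge-38\delta$. If $\min\{a,b\}\le\delta$, this follows from ii).

Otherwise $\max\{a,b\}\ge1/3$, so $\delta\le3ab$, and (25) gives $|\operatorname{disc}f_2|\le40\,ab\,\delta$. By (13), $k-aq-bp=\kappa-2ab\alpha_0$. Therefore
$$\operatorname{disc}f_2=(\kappa-2ab\alpha_0)^2-4ab\,pq=\kappa^2-4ab\sigma-4ab\nu.$$
By (8), $\kappa^2-4ab\sigma\ge0$. Hence $\nu\ge-10\delta$, and the claim follows.

Finally, (26) and $1-(a+b)^3\le3\delta$ give $\gamma\le a\tau_1+b\tau_2-\tau_0+17\delta$. Thus
$$|\gamma|\le\gamma+76\delta\le a\tau_1+b\tau_2-\tau_0+93\delta.\qquad\square$$
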